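# Sharp Bounds for Low-Rank Recovery from Binary Measurements beyond the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times n$ matrix of rank $r$ can be described to relative accuracy $\varepsilon$ by $O(nr\ln(1/\varepsilon))$ bits, and it can be recovered exactly from $O(nr)$ unquantized linear measurements. We show that, in the spectral norm, binary measurements fall short of these benchmarks however their matrices and thresholds are chosen. A uniform guarantee takes on the order of $nr\ln(r/\varepsilon)$ adaptive measurements, or $nr^{3/2}/\varepsilon$ nonadaptive ones up to a logarithm. If failure is allowed with probability $\delta$, the optimal adaptive count has order $nr\ln((1+\kappa)/\varepsilon)$, where $\kappa=\min\{r,\ln(1/\delta)/n\}$. These statements are special cases of two-sided bounds for unitarily invariant norms. The lower bounds come from a property of every measurement scheme: over a wide range, its error has tails at least as heavy as those of white Gaussian noise. The matching adaptive procedure only uses Gaussian matrices and hard singular value thresholding.

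*Key words and phrases:* low-rank recovery, one-bit compressive sensing, adaptivity, lower bounds, unitarily invariant norms, logarithmic barrier.

*AMS classification:* 94A12, 41A46, 68Q17, 52A23.

## 1 Introduction

Suppose that a matrix $\mathbf X\in\mathbb R^{n\times n}$ of rank at most $r$ is accessible only through the bits

$$y_i=\operatorname{sgn}(\langle \mathbf A_i,\mathbf X\rangle_F-\tau_i),\qquad i\in[\![1:m]\!].\tag{1}$$

Foucart and Lynch [6], following the sparse case [1], proved that Gaussian matrices and adaptive thresholds yield a relative Frobenius error $\exp(-c\lambda)$, where $\lambda:=m/(nr)$. Accuracy $\varepsilon$ thus costs $O(nr\ln(1/\varepsilon))$ measurements, which is the number of bits needed just to write down the answer. They point out that no logarithm of the dimensions is lost. We ask whether this efficiency is due to the low rank or to the Frobenius norm. The distinction matters because perturbations of singular values and singular subspaces are governed by the spectral norm $\|\cdot\|_{\rm op}$.

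A *deterministic scheme* selects each pair $(\mathbf A_i,\tau_i)$ as an arbitrary function of $y_1,\dots,y_{i-1}$ and outputs an arbitrary function $\widehat{\mathbf X}$ of $\mathbf y$. It is *nonadaptive* if the pairs do not depend on the bits. A *scheme* is a deterministic scheme drawn at random, independently of $\mathbf X$. This covers multibit scalar, successive-approximation and $\Sigma\Delta$ quantizers, with $m$ counting the comparisons.

Given two unitarily invariant norms $\|\cdot\|_M$ and $\|\cdot\|_N$, we call a scheme *$(\varepsilon,\delta)$-accurate* if

$$\mathbb P(\|\mathbf X-\widehat{\mathbf X}\|_N>\varepsilon)\le\delta\quad\text{for every }\mathbf X\in\mathcal K:=\{\mathbf Z:\operatorname{rank}(\mathbf Z)\le r,\ \|\mathbf Z\|_M\le1\}.$$

We always take $0\le\delta\le1/4$ and write

$$\kappa:=\min\{r,\ \ln(1/\delta)/n\}.$$

Uniform guarantees, such as those of [6], correspond to $\delta=0$ and $\kappa=r$.

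Much is known about Euclidean errors. Counting sign patterns limits nonadaptive schemes to the rate $1/\lambda$ [9] and adaptive ones to exponential decay [1]. The former rate is attained efficiently up to logarithms [5], and near-optimal lower bounds for approximately sparse and approximately low-rank signals appear in [4]. In general norms, entropy numbers characterize what noisy nonlinear measurements can achieve [12]. We know of no earlier lower bound for adaptive measurements of the form (1) that exceeds in order both the metric entropy and the number of unquantized measurements required. Our results are the following.

- When both norms are the spectral norm and $\varepsilon$ is below an absolute constant, the least number of measurements is
$$m\asymp nr\ln\big((1+\kappa)/\varepsilon\big).$$
A uniform guarantee of constant accuracy therefore costs a factor $\ln r$ more than the entropy. For $r=n$, no normed space of the same dimension has a larger gap, up to a constant.
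- Without adaptivity, the gap is polynomial. The least number of measurements has order $nr/\varepsilon$ when $\delta\ge e^{-n}$, and it is $nr^{3/2}/\varepsilon$ up to a logarithm when $\delta=0$.
- Both statements are instances of bounds for general unitarily invariant norms. Among the Schatten $p$-norms, the entropy is attained uniformly if and only if $p\le2$.

Section 2 proves the tail estimate on which the paper rests. Section 3 derives the lower bounds from it, and Section 4 gives matching procedures. Section 5 converts these results into measurement counts.

We end this introduction with some notation. Smaller matrices are padded with zeros when needed, and $c,C$ denote positive absolute constants that may change from line to line. For a unitarily invariant norm, we set

$$\alpha_N:=\|\mathbf I_r\|_N,\qquad \beta_N:=\max\{\|\mathbf Z\|_N:\operatorname{rank}(\mathbf Z)\le r,\ \|\mathbf Z\|_F=1\}.$$

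Standard facts on these norms can be found in [2]. In particular, $\beta_N\le\alpha_N$ and

$$\frac{\alpha_N}{r}\|\mathbf Z\|_*\le\|\mathbf Z\|_N\le\alpha_N\|\mathbf Z\|_{\rm op}\qquad\text{whenever }\operatorname{rank}(\mathbf Z)\le r.\tag{2}$$

All our bounds involve the quantity

$$\Gamma(\kappa):=\frac{\alpha_N+\beta_N\sqrt\kappa}{\alpha_M}.$$

## 2 A Tail Property of Binary Measurements

In this section, the unknown ranges over $\mathbb R^{n\times r}$, viewed as a Euclidean space of dimension $d:=nr$. Let $\mu$ be its standard Gaussian measure and let $\mathbf G$ have law $\mu$. Recall from [18] that

$$\mathbb E\|\mathbf G\|_{\rm op}\le2\sqrt n,\qquad\mathbb P(\|\mathbf G\|_{\rm op}>5\sqrt n)\le e^{-9n/2}.\tag{3}$$

We fix a deterministic scheme $\mathbf x\mapsto\widehat{\mathbf x}$ with $m\ge d$ measurements and put $L:=\ln(8m/n)$. For a large absolute constant $C_0\ge e$, we define

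$$\theta:=\begin{cases}2^{-C_0\lambda}&\text{for a general scheme,}\\ 1/(C_0\lambda)&\text{for a nonadaptive scheme.}\end{cases}\tag{4}$$

The following theorem says that large errors occur at least about as often as they would under additive Gaussian noise of standard deviation $c\theta$ per entry.

**Theorem 1.** There is an absolute constant $c_2>0$ with the following property. For $0<t\le\theta\sqrt d/(25L)$, let $\mathcal F$ be the set of all $\mathbf x$ that lie within Frobenius distance $2t$ of $\{\|\cdot\|_{\rm op}\le5\sqrt n\}$ and satisfy $\|\mathbf x-\widehat{\mathbf x}\|_N>c_2\beta_Nt$. Then

$$\mu(\mathcal F)\ge\frac1{32}\exp\Big(-n-\frac{6t^2}{\theta^2}\Big).$$

We will move a typical point, without changing its bits, in a direction where $\|\cdot\|_N$ is large. Such a point is usually very close to some of the hyperplanes, so the displacement has to be corrected to avoid them.

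For each sign pattern, discard the measurements whose matrix is zero and write the others as strict inequalities $s_i(\mathbf x):=\langle\mathbf a_i,\mathbf x\rangle-b_i>0$. Up to a null set, this partitions the space into at most $2^m$ open convex *cells*, on each of which $\widehat{\mathbf x}$ is constant. Using the inequalities of the cell containing $\mathbf x$, define operators on $\mathbb R^d$ by

$$\mathbf H(\mathbf x):=\sum_i\frac{\mathbf a_i\otimes\mathbf a_i}{s_i(\mathbf x)^2},\qquad\mathbf T(\mathbf x):=(\mathbf I+\theta^2\mathbf H(\mathbf x))^{-1}.$$

They satisfy

$$\mathbf 0\preceq\mathbf T\preceq\mathbf I,\qquad4\theta^2\,\mathbf T\mathbf H\mathbf T\preceq\mathbf I.\tag{5}$$

**Remark.** Three of the ingredients below come from other subjects. The operator $\mathbf H$ is the Hessian of the logarithmic barrier, which drives the Dikin walk of Kannan and Narayanan [10], and the Hilbert–Schmidt estimate in Lemma 3 is a form of its strong self-concordance [13]. Averaging over the orbit of a matrix to expose a lack of unconditionality goes back to Gordon and Lewis [8]. Lemma 4 uses the Khatri–Šidák inequality in the manner of Gluskin [7].

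The first lemma shows that $\mathbf T$ is usually close to the identity in most directions.

**Lemma 2.** Given $\eta\in(0,1)$, if $C_0$ is large enough in terms of $\eta$, then $\mathbb E\operatorname{tr}(\mathbf I-\mathbf T(\mathbf G))\le\eta d$.

*Proof.* If $\mathbf B=\sum_i\mathbf b_i\otimes\mathbf b_i$, then $(\mathbf I+\mathbf B)^{-1}\preceq(\mathbf I+\mathbf b_i\otimes\mathbf b_i)^{-1}$ for each $i$. Therefore

$$\operatorname{tr}\big(\mathbf B(\mathbf I+\mathbf B)^{-1}\big)=\sum_i\langle(\mathbf I+\mathbf B)^{-1}\mathbf b_i,\mathbf b_i\rangle\le\sum_i\frac{\|\mathbf b_i\|_F^2}{1+\|\mathbf b_i\|_F^2}.\tag{6}$$

Moreover, a real random variable $\xi$ with density at most $1$ satisfies

$$\mathbb E\frac{u^2}{u^2+\xi^2}\le\pi u,\qquad u>0.\tag{7}$$

For a nonadaptive scheme, the hyperplanes are the same in all cells, and $s_i(\mathbf G)/\|\mathbf a_i\|_F$ is the absolute value of a Gaussian variable of variance one. Applying (6) and (7) to $\mathbf B=\theta^2\mathbf H$ gives $\mathbb E\operatorname{tr}(\mathbf I-\mathbf T)\le\pi\theta m=\pi d/C_0$, as required.

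For a general scheme, condition on the cell $P$ that contains $\mathbf G$. The conditional law is log-concave, with some covariance $\boldsymbol\Sigma\succ\mathbf 0$. The variable $s_i(\mathbf G)/\|\boldsymbol\Sigma^{1/2}\mathbf a_i\|_F$ is log-concave with variance one, so its density is at most $1$ [14, Lemma 5.5]. Put $u:=\eta/(8\pi\lambda)$, and let $j_1$ be the number of eigenvalues of $\mathbf B=u^2\boldsymbol\Sigma^{1/2}\mathbf H\boldsymbol\Sigma^{1/2}$ that exceed $1$. By (6) and (7),

$$\mathbb E\,j_1\le2\pi um=\eta d/4.$$

Next, put $v:=2^{-8\lambda/\eta}/\sqrt{2e}$, and let $j_2$ be the number of eigenvalues of $\boldsymbol\Sigma$ below $v^2$. If $j_2\ge1$, Markov's inequality shows that at least half of the mass of $P$ projects into a ball of radius $v\sqrt{2j_2}$ in the corresponding eigenspace. The unit ball of $\mathbb R^j$ has volume at most $(2\pi e/j)^{j/2}$, so $\mu(P)/2\le(v\sqrt{2e})^{j_2}$. Taking logarithms and averaging over the at most $2^m$ cells, we get

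$$\mathbb E\,j_2\le\frac{\eta}{8\lambda}\Big(1+\sum_P\mu(P)\log_2\frac1{\mu(P)}\Big)\le\frac{\eta(1+m)}{8\lambda}\le\frac{\eta d}4.$$

All $\mathbf z$ in some subspace of codimension at most $j_1+j_2$ satisfy

$$\langle\mathbf H\mathbf z,\mathbf z\rangle\le u^{-2}\langle\boldsymbol\Sigma^{-1}\mathbf z,\mathbf z\rangle\le(uv)^{-2}\|\mathbf z\|_F^2.$$

Hence $\operatorname{tr}(\mathbf I-\mathbf T)\le j_1+j_2+d\,\theta^2/(uv)^2$. Since $\lambda\ge1$, the last term is at most $\eta d/2$ for $C_0$ large enough. □

The second lemma constructs the displacement. For a fixed $\mathbf w\in\mathbb R^{n\times r}$, we set

$$\mathbf h(\mathbf x):=\mathbf T(\mathbf x)\mathbf w,\qquad z_i(\mathbf x):=\frac{\langle\mathbf a_i,\mathbf h(\mathbf x)\rangle}{s_i(\mathbf x)},\qquad\Omega_{\mathbf w}:=\Big\{\mathbf x:\max_i|z_i(\mathbf x)|<\frac18\Big\}.$$

**Lemma 3.** The maps $\Psi_\pm(\mathbf x):=\mathbf x\pm\mathbf h(\mathbf x)$ keep each point of $\Omega_{\mathbf w}$ in its own cell. For every Borel set $\Omega\subseteq\Omega_{\mathbf w}$,

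$$\mu(\Psi_+(\Omega))+\mu(\Psi_-(\Omega))\ge2\exp\Big(-\frac{3\|\mathbf w\|_F^2}{2\theta^2}\Big)\mu(\Omega).\tag{8}$$

*Proof.* The first claim follows from $s_i(\Psi_\pm(\mathbf x))=(1\pm z_i(\mathbf x))s_i(\mathbf x)>0$.

We now show that $\Psi_+$ is injective on the open set $\Omega_{\mathbf w}$. The case of $\Psi_-$ follows on replacing $\mathbf w$ by $-\mathbf w$. Suppose that $\Psi_+(\mathbf x)=\Psi_+(\mathbf x')$, and use primes for quantities evaluated at $\mathbf x'$. The two points share a cell, and $s_i'/s_i=(1+z_i)/(1+z_i')\le9/7$. The difference $\mathbf u:=\mathbf x'-\mathbf x=\mathbf h-\mathbf h'$ satisfies

$$(\mathbf I+\theta^2\mathbf H')\mathbf u=\theta^2(\mathbf H'-\mathbf H)\mathbf h.$$

Taking the inner product with $\mathbf u$ and using $s_i'-s_i=\langle\mathbf a_i,\mathbf u\rangle$, we find

$$\|\mathbf u\|_F^2+\theta^2\sum_i\frac{\langle\mathbf a_i,\mathbf u\rangle^2}{s_i'^2}=-\theta^2\sum_i\frac{\langle\mathbf a_i,\mathbf u\rangle^2}{s_i'^2}\,z_i\Big(1+\frac{s_i'}{s_i}\Big).$$

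Since $|z_i|(1+s_i'/s_i)<1$, this forces $\mathbf u=\mathbf 0$.

To estimate the Jacobians, we differentiate the identity $(\mathbf I+\theta^2\mathbf H)\mathbf h=\mathbf w$ and obtain

$$D\mathbf h=2\theta^2\,\mathbf T\sum_iz_i\frac{\mathbf a_i\otimes\mathbf a_i}{s_i^2}.$$

This operator is similar to the symmetric operator $\mathbf Q:=2\mathbf B^*\operatorname{diag}(\mathbf z)\mathbf B$, where $\mathbf B$ has rows $\theta\,\mathbf T^{1/2}\mathbf a_i/s_i$. We have $\mathbf B^*\mathbf B=\mathbf I-\mathbf T\preceq\mathbf I$. Hence $\|\mathbf Q\|_{\rm op}\le1/4$ and, by (5),

$$\operatorname{tr}(\mathbf Q^2)\le4\sum_iz_i^2=4\langle\mathbf T\mathbf H\mathbf T\mathbf w,\mathbf w\rangle\le\|\mathbf w\|_F^2/\theta^2.$$

Both Jacobians are therefore positive, and their product is $\det(\mathbf I-\mathbf Q^2)\ge\exp(-2\|\mathbf w\|_F^2/\theta^2)$.

Let $\varphi$ be the Gaussian density, so that $\varphi(\mathbf x+\mathbf h)\varphi(\mathbf x-\mathbf h)=\varphi(\mathbf x)^2\exp(-\|\mathbf h\|_F^2)$. Because $\|\mathbf h\|_F\le\|\mathbf w\|_F$ and $\theta\le1$, the functions $J_\pm:=\det(D\Psi_\pm)\,(\varphi\circ\Psi_\pm)/\varphi$ satisfy $J_+J_-\ge\exp(-3\|\mathbf w\|_F^2/\theta^2)$. By a change of variables, the left-hand side of (8) equals $\int_\Omega(J_++J_-)\,d\mu$. The inequality $J_++J_-\ge2\sqrt{J_+J_-}$ finishes the proof. □

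The third lemma selects the direction, and it is where the matrix structure enters. Choose a diagonal matrix $\mathbf S=\operatorname{diag}(\sigma_1,\dots,\sigma_r)\succeq\mathbf 0$ with $\|\mathbf S\|_F=1$ and $\|\mathbf S\|_N=\beta_N$. Define

$$\mathbf W:=\mathbf G'\mathbf S\mathbf V^*/\sqrt n,$$

where $\mathbf G'$ has law $\mu$ and $\mathbf V$ is an independent Haar-distributed $r\times r$ orthogonal matrix. From now on, $c_1:=e^{-10}/5$ and $\eta:=(c_1/16)^2$. This fixes $C_0$ through Lemma 2.

**Lemma 4.** Let $\mathbf 0\preceq\mathbf T\preceq\mathbf I$ satisfy $\operatorname{tr}(\mathbf I-\mathbf T)\le4\eta d$, and let $\mathbf B_1,\dots,\mathbf B_m\in\mathbb R^{n\times r}$ have Frobenius norm at most $1$. With probability at least $e^{-n}/8$,

$$\|\mathbf W\|_F\le2,\qquad\|\mathbf T\mathbf W\|_N\ge\frac{c_1\beta_N}2,\qquad\max_i|\langle\mathbf B_i,\mathbf W\rangle|\le\frac{6L}{\sqrt d}.$$

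*Proof.* We first show that

$$\mathbb P(\|\mathbf W\|_N<c_1\beta_N\mid\mathbf V)\le e^{-n}/4.\tag{9}$$

Let $\Phi$ be the symmetric gauge function of $\|\cdot\|_N$ on $\mathbb R^r$. Choose $\boldsymbol\sigma'\ge\mathbf 0$ with $\langle\boldsymbol\sigma',\cdot\rangle\le\Phi$ and $\langle\boldsymbol\sigma',\boldsymbol\sigma\rangle=\beta_N$. Passing to the diagonal does not increase a unitarily invariant norm. So, if $\mathbf g_j$ denote the columns of $\mathbf G'$,

$$\|\mathbf G'\|_{\rm op}\|\mathbf G'\mathbf S\|_N\ge\|\mathbf G'^*\mathbf G'\mathbf S\|_N\ge\sum_j\sigma_j'\sigma_j\|\mathbf g_j\|_2^2=:\beta_N\zeta.$$

The variable $\zeta$ is a convex combination of $\chi^2_n$ variables, so Jensen's inequality gives $\mathbb Ee^{-u\zeta}\le(1+2u)^{-n/2}$. Taking $u=e^{10}/2$ yields $\mathbb P(\zeta\le e^{-10}n)\le e^{-9n/2}$. Together with (3), this bounds the probability in (9) by $2e^{-9n/2}\le e^{-n}/4$.

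Given $\mathbf V=[\mathbf v_1|\cdots|\mathbf v_r]$, the variable $\langle\mathbf B_i,\mathbf W\rangle$ is centered Gaussian with variance

$$\omega_i^2=\frac1n\sum_j\sigma_j^2\|\mathbf B_i\mathbf v_j\|_2^2.$$

Let $\ell$ be the least even integer with $\ell\ge L$, so that $\ell\le2L$. A coordinate of a uniform unit vector of $\mathbb R^r$ has $\ell$th moment at most $(\ell/r)^{\ell/2}$. Diagonalizing $\mathbf B_i^*\mathbf B_i$ and applying Jensen's inequality, we deduce that $\mathbb E\,\omega_i^\ell\le(\ell/d)^{\ell/2}$.

A standard Gaussian variable $g$ satisfies

$$-\ln\mathbb P(u|g|\le1)\le2(u\sqrt\ell)^\ell,\qquad u\ge0.$$

Indeed, for $u\le1$, the complementary probability is at most $\min\{1/2,(u\sqrt\ell)^\ell\}$, while for $u>1$ the probability itself is at least $1/(2u)$. Consequently, the numbers $p_i:=\mathbb P(|\langle\mathbf B_i,\mathbf W\rangle|\le e\ell/\sqrt d\mid\mathbf V)$ obey

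$$\mathbb E\sum_i(-\ln p_i)\le2me^{-\ell}\le n/4.$$

The variance formula also shows that $\mathbf W$ has covariance $\mathbf I/d$, whence $\mathbb E\|\mathbf W-\mathbf T\mathbf W\|_F^2\le4\eta$. By Markov's inequality, with probability at least $1/2$ over $\mathbf V$,

$$\prod_ip_i\ge e^{-n}\qquad\text{and}\qquad\mathbb E\big(\|\mathbf W-\mathbf T\mathbf W\|_F^2\mid\mathbf V\big)\le16\eta.$$

Fix such a $\mathbf V$. The conditions $\|\mathbf W\|_F\le2$ and $\|\mathbf W-\mathbf T\mathbf W\|_F\le8\sqrt\eta=c_1/2$ define a symmetric convex set of matrices $\mathbf G'$. Its measure is at least $1/2$, again by Markov's inequality. The Khatri–Šidák inequality [11, 17] states that $\mu(\mathcal C\cap\mathcal S)\ge\mu(\mathcal C)\mu(\mathcal S)$ for every symmetric convex set $\mathcal C$ and symmetric slab $\mathcal S$. Applying it $m$ times, we see that these two conditions and all the slab conditions hold together with probability at least $e^{-n}/2$.

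After removing the event in (9), a conditional probability of at least $e^{-n}/4$ remains. On that event, $\|\mathbf T\mathbf W\|_N\ge\|\mathbf W\|_N-\beta_N\|\mathbf W-\mathbf T\mathbf W\|_F\ge c_1\beta_N/2$. Since $e\ell\le6L$, the lemma follows. □

We can now combine the three lemmas.

*Proof of Theorem 1.* By Lemma 2, Markov's inequality and (3), the points $\mathbf x$ with $\|\mathbf x\|_{\rm op}\le5\sqrt n$ and $\operatorname{tr}(\mathbf I-\mathbf T(\mathbf x))\le4\eta d$ have measure at least $1/2$. For each of them, apply Lemma 4 to $\mathbf T(\mathbf x)$ and $\mathbf B_i:=2\theta\,\mathbf T(\mathbf x)\mathbf a_i/s_i(\mathbf x)$. These matrices have Frobenius norm at most $1$ by (5). On the event of that lemma, the choice $\mathbf w=t\mathbf W$ gives

$$|z_i(\mathbf x)|=\frac{t\,|\langle\mathbf B_i,\mathbf W\rangle|}{2\theta}\le\frac{3tL}{\theta\sqrt d}<\frac18.$$

By Fubini's theorem, there is a single $\mathbf w$ with $\|\mathbf w\|_F\le2t$ for which

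$$\Omega:=\{\mathbf x\in\Omega_{\mathbf w}:\|\mathbf x\|_{\rm op}\le5\sqrt n,\ \|\mathbf h(\mathbf x)\|_N\ge c_1\beta_Nt/2\}$$

has measure at least $e^{-n}/16$.

Put $c_2:=c_1/5$. If $\mathbf x\in\Omega\setminus\mathcal F$, then the error at $\mathbf x$ is at most $c_2\beta_Nt$. The points $\Psi_\pm(\mathbf x)$ produce the same output, so their errors are at least $(c_1/2-c_2)\beta_Nt>c_2\beta_Nt$. They lie within distance $2t$ of $\mathbf x$, so both belong to $\mathcal F$. Lemma 3, applied to $\Omega\setminus\mathcal F$, gives

$$\mu(\mathcal F)\ge e^{-6t^2/\theta^2}\big(\mu(\Omega)-\mu(\mathcal F)\big).$$

It follows that $\mu(\mathcal F)\ge e^{-6t^2/\theta^2}\mu(\Omega)/2$, which is the stated bound. □

## 3 Lower Bounds on the Recovery Error

We return to $n\times n$ matrices and to randomized schemes. Set

$$\kappa^-:=\min\{\kappa,\ r/\ln^2(8m/n)\}.$$

**Theorem 5.** Every $(\varepsilon,\delta)$-accurate scheme with $m\ge nr$ measurements satisfies

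$$\varepsilon\ge c\min\Big\{\frac{\beta_N}{\beta_M},\ 2^{-C_0\lambda}\,\Gamma(\kappa^-)\Big\}.\tag{10}$$

If the scheme is nonadaptive, then

$$\varepsilon\ge c\min\Big\{\frac{\beta_N}{\beta_M},\ \frac{\Gamma(\kappa^-)}{\lambda}\Big\}.\tag{11}$$

Counting cells accounts for the term $\alpha_N$ in $\Gamma$. The term $\beta_N\sqrt{\kappa^-}$ comes from Theorem 1.

*Proof.* Let $\theta$ be as in (4) and let $R:=10\sqrt n\,\alpha_M$. Feed the scheme with $[\mathbf x\,|\,\mathbf 0]/R$, where $\mathbf x\in\mathbb R^{n\times r}$, and let $\widehat{\mathbf x}$ be $R$ times the first $r$ columns of its output. Dropping the other columns does not increase the error. By Fubini's theorem, some deterministic realization of the scheme satisfies

$$\mu\{\mathbf x:\|\mathbf x\|_M\le R,\ \|\mathbf x-\widehat{\mathbf x}\|_N>R\varepsilon\}\le\delta.\tag{12}$$

There are at most $2^m$ cells in general, and at most $(em/d)^d$ in the nonadaptive case. Both numbers are at most the corresponding $\theta^{-d}$. By (2), (3) and (12), a set of measure at least $1/2$ is therefore covered by $\theta^{-d}$ nuclear-norm balls of radius $rR\varepsilon/\alpha_N$.

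By Urysohn's inequality [15], the volume of the unit nuclear-norm ball is at most that of a Euclidean ball of radius $\mathbb E\|\mathbf G\|_{\rm op}/\mathbb E\|\mathbf G\|_F\le3/\sqrt r$. A set with the volume of a Euclidean ball of radius $\varrho$ has Gaussian measure at most $(\varrho\sqrt{e/d})^d$. Hence $1/2\le\theta^{-d}(50\varepsilon\alpha_M/\alpha_N)^d$, which gives

$$\varepsilon\ge\frac{\theta\,\alpha_N}{100\,\alpha_M}.\tag{13}$$

If $\ln(1/\delta)\le10n$, then $\beta_N\sqrt{\kappa^-}\le\sqrt{10}\,\alpha_N$, and (13) suffices. Otherwise, apply Theorem 1 with

$$t:=\min\Big\{\frac{\theta\sqrt{n\kappa^-}}{25},\ \frac R{4\beta_M}\Big\}.$$

It yields $\mu(\mathcal F)\ge\frac1{32}\exp(-n-n\kappa/100)>\delta$. Moreover, every $\mathbf x\in\mathcal F$ satisfies $\|\mathbf x\|_M\le5\sqrt n\,\alpha_M+2t\beta_M\le R$. Thus (12) forces $R\varepsilon>c_2\beta_Nt$, that is,

$$\varepsilon>c_2\min\Big\{\frac{\theta\beta_N\sqrt{\kappa^-}}{250\,\alpha_M},\ \frac{\beta_N}{4\beta_M}\Big\}.$$

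Combining this with (13) proves both (10) and (11). □

## 4 Matching Recovery Procedures

Both procedures in this section have two stages. A deterministic stage reduces the Frobenius error. A random stage then replaces the remaining error by one of comparable size whose singular values are spread out. We write $\|\mathbf Z\|_{(k)}$ for the Frobenius norm of a best rank-$k$ approximant to $\mathbf Z$. Equivalently, it is the maximum of $\langle\mathbf Z,\mathbf U\rangle_F$ over all $\mathbf U$ of rank at most $k$ with $\|\mathbf U\|_F=1$.

### 4.1 Adaptive thresholds

**Theorem 6.** If $m\ge Cnr$, there is an $(\varepsilon,\delta)$-accurate scheme with

$$\varepsilon\le C\,2^{-c\lambda}\,\Gamma(\kappa).$$

Only its thresholds are adaptive, and it is deterministic when $\kappa=r$.

**Remark.** For errors below $c\beta_N/\beta_M$, this matches (10), up to the values of the absolute constants, whenever $\kappa^-=\kappa$. It also does so for every $\delta$ as soon as $\lambda\ge\ln\ln(8r)$, since then $\Gamma(\kappa)/\Gamma(\kappa^-)\le\ln(8r\lambda)\le2^{3\lambda}$.

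The first stage is the iteration of [6, Section 5], run with a growing rank. We use [6, Theorems 1 and 6] with a small isometry constant and a fixed successful draw of the Gaussian variables. They provide an absolute constant $c_0>0$ and, for each $k\le n$, a linear map $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^q$ with $q\le Cnk$, a vector $\mathbf g\in\mathbb R^q$ and a hard thresholding decoder $\Delta$ such that

$$\|\mathcal A\mathbf Y\|_1\le2\|\mathbf Y\|_F,\qquad\big\|\mathbf Y-\gamma\Delta(\operatorname{sgn}(\mathcal A\mathbf Y+\mathbf e-\gamma\mathbf g))\big\|_F\le\frac\gamma{16}\tag{14}$$

whenever $\operatorname{rank}(\mathbf Y)\le2k$, $\|\mathbf Y\|_F\le\gamma$ and $\|\mathbf e\|_1\le c_0\gamma$.

**Lemma 7.** For every $J\ge0$, there is a deterministic scheme with at most $Cn\sum_{j<J}\min\{r,4^j\}$ measurements that, for each $\mathbf X$ of rank at most $r$ with $\|\mathbf X\|_*\le1$, returns a matrix $\mathbf X_J$ of rank at most $r$ with $\|\mathbf X-\mathbf X_J\|_F\le2^{-J}$.

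*Proof.* Fix an integer $K\ge\max\{8,1/c_0\}$ and let $k_j:=\min\{r,K^24^j\}$. Start from $\mathbf X_0=\mathbf 0$, and suppose that $\mathbf X_j$ has rank at most $k_j$ and error at most $2^{-j}$.

Let $\mathbf X'$ be a best rank-$k_j$ approximant to $\mathbf X$. If $k_j=r$, then $\mathbf X'=\mathbf X$. Otherwise, grouping consecutive singular values writes $\mathbf X-\mathbf X'$ as a sum of matrices of rank at most $k_j$ whose Frobenius norms add up to at most $1/\sqrt{k_j}=2^{-j}/K$. In both cases, (14) applies with

$$k=k_j,\qquad\gamma=2^{1-j},\qquad\mathbf Y=\mathbf X'-\mathbf X_j,\qquad\mathbf e=\mathcal A(\mathbf X-\mathbf X').$$

Comparing $\mathcal A\mathbf X$ with the thresholds $\mathcal A\mathbf X_j+\gamma\mathbf g$ thus yields a matrix within $2^{-j}/8$ of $\mathbf X'$. Its best rank-$k_j$ approximant $\mathbf X_{j+1}$ is within $2^{-j}/4$ of $\mathbf X'$, hence within $2^{-j-1}$ of $\mathbf X$. □

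The second stage uses the linear estimator of [16], normalized through the thresholds as in [6, Section 4].

**Lemma 8.** Let $\|\mathbf Y\|_F\le\rho$, $k\in[\![1:n]\!]$ and $q\ge Cnk$. Let $y_i=\operatorname{sgn}(\langle\mathbf A_i,\mathbf Y\rangle_F+\rho g_i)$ for $i\in[\![1:q]\!]$, where the $g_i$ and the entries of the $\mathbf A_i$ are independent standard Gaussian variables. With failure probability at most $e^{-nk}/2$,

$$\widehat{\mathbf Y}:=\rho\,\frac{\sum_iy_i\mathbf A_i}{\sum_iy_ig_i}\qquad\text{satisfies}\qquad\|\widehat{\mathbf Y}-\mathbf Y\|_{(k)}\le C\rho\sqrt{\frac{nk}q}.$$

*Proof.* By rotation invariance, $\mathbb E\,y_i\mathbf A_i=a\mathbf Y$ and $\mathbb E\,y_ig_i=a\rho$, where $a=\sqrt{2/\pi}\,(\|\mathbf Y\|_F^2+\rho^2)^{-1/2}$. In particular, $a\rho\ge1/\sqrt\pi$. Let $\mathbf Z$ and $z$ be the deviations of the two empirical means from these expectations.

If $\|\mathbf U\|_F=1$, then $|y_i\langle\mathbf A_i,\mathbf U\rangle_F|$ is the absolute value of a standard Gaussian variable. The subgaussian Hoeffding inequality [18] gives $\mathbb P(|\langle\mathbf Z,\mathbf U\rangle_F|>u)\le2e^{-cqu^2}$, and likewise for $z$.

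The unit-norm matrices of rank at most $k$ have a $1/4$-net of cardinality at most $e^{Cnk}$ [3, Lemma 3.1], and $\|\mathbf Z\|_{(k)}$ is at most twice the maximum of $\langle\mathbf Z,\cdot\rangle_F$ on this net. A union bound shows that $\|\mathbf Z\|_{(k)}$ and $|z|$ are at most $C\sqrt{nk/q}\le1/4$ with the stated probability. The conclusion follows from

$$\widehat{\mathbf Y}-\mathbf Y=\frac{\rho\mathbf Z-z\mathbf Y}{a\rho+z}.\qquad\square$$

*Proof of Theorem 6.* By (2), $\|\mathbf X\|_*\le r/\alpha_M$ on $\mathcal K$. Apply Lemma 7, after rescaling, with $J=\lceil\log_4r\rceil+\lceil c\lambda\rceil$. For $c$ small and $\lambda$ large, it uses at most $m/2$ measurements and gives

$$\|\mathbf X-\mathbf X_J\|_F\le\rho:=2^{-c\lambda}\sqrt r/\alpha_M.$$

If $\kappa=r$, we output $\mathbf X_J$. The error has rank at most $2r$, so its norm is at most $2\beta_N\rho\le2\cdot2^{-c\lambda}\Gamma(r)$.

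If $\kappa<r$, set $k:=\lceil\kappa\rceil$, so that $e^{-nk}\le\delta$. We apply Lemma 8 to $\mathbf Y=\mathbf X-\mathbf X_J$, using the remaining measurements with thresholds $\langle\mathbf A_i,\mathbf X_J\rangle_F-\rho g_i$. Except with probability $\delta$, the matrix $\mathbf X':=\mathbf X_J+\widehat{\mathbf Y}$ satisfies

$$\|\mathbf X'-\mathbf X\|_{(k)}\le C\rho\sqrt{k/r}.\tag{15}$$

In particular, all singular values of $\mathbf X'-\mathbf X$ beyond the $k$th are at most $C\rho/\sqrt r$.

We output a best rank-$r$ approximant $\widehat{\mathbf X}$ to $\mathbf X'$. Let $\|\mathbf Z\|_{N'}$ denote the $N$-norm of a best rank-$2r$ approximant to $\mathbf Z$. This is a unitarily invariant norm, so by Mirsky's theorem $\widehat{\mathbf X}$ is at least as close to $\mathbf X'$ as $\mathbf X$ is in this norm. Therefore

$$\|\widehat{\mathbf X}-\mathbf X\|_N=\|\widehat{\mathbf X}-\mathbf X\|_{N'}\le2\|\mathbf X'-\mathbf X\|_{N'}\le\frac{C\rho}{\sqrt r}\big(\beta_N\sqrt k+\alpha_N\big).\tag{16}$$

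Since $\beta_N\sqrt k\le\alpha_N+\beta_N\sqrt\kappa$, this is the required bound. □

### 4.2 Nonadaptive thresholds

Here we assume that

$$\|\mathbf X\|_F\le\gamma:=\sqrt r/\alpha_M\qquad\text{for all }\mathbf X\in\mathcal K.\tag{17}$$

This holds when $\|\cdot\|_M$ is a Schatten $p$-norm with $p\ge2$, and in particular for the Frobenius and spectral norms.

**Theorem 9.** Under (17), if $m\ge Cnr$, there is a nonadaptive $(\varepsilon,\delta)$-accurate scheme with $\varepsilon\le C\,\Gamma(\kappa)/\lambda$. It is deterministic when $\kappa=r$.

The thresholds can no longer be centered at a first estimate. Instead, the decoder selects after the fact the hyperplanes that pass near it.

*Proof.* By [6, Theorem 1] and the usual rank restricted isometry property [3], there is a linear map $\mathcal A$ into $\mathbb R^q$, with $q\le Cnr$, such that

$$\|\mathcal A\mathbf Z\|_1\ge\tfrac12\|\mathbf Z\|_F,\qquad\|\mathcal A\mathbf Z\|_2\le2\|\mathbf Z\|_F/\sqrt q\qquad\text{whenever }\operatorname{rank}(\mathbf Z)\le2r.$$

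Compare each entry of $\mathcal A\mathbf X$ with the thresholds $16\gamma j/(q\Lambda)$, $j\in[\![-\Lambda:\Lambda]\!]$. Let $\mathbf X_1\in\mathcal K$ be any matrix producing the same bits, and let $\mathbf Z=\mathbf X-\mathbf X_1$.

At most $q/64$ entries of $\mathcal A\mathbf X$ have magnitude $16\gamma/q$ or more. By the Cauchy–Schwarz inequality, these indices contribute at most $\|\mathbf Z\|_F/4$ to $\|\mathcal A\mathbf Z\|_1$. The others contribute at most $16\gamma/\Lambda$. Hence $\|\mathbf Z\|_F\le64\gamma/\Lambda$. With at most $m/2$ measurements, we thus obtain

$$\|\mathbf X-\mathbf X_1\|_F\le\rho:=C_1\gamma/\lambda,$$

where the constant $C_1$ may be enlarged at will. This settles the case $\kappa=r$ as before.

Now let $\kappa<r$ and $k:=\lceil\kappa\rceil$. We may assume that $\vartheta:=2\rho/\gamma$ is below a small absolute constant. Consider the $(n+1)\times(n+1)$ block diagonal matrices

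$$\widetilde{\mathbf X}=\operatorname{diag}(\mathbf X,\gamma),\qquad\mathbf U=\frac{\operatorname{diag}(\mathbf X_1,\gamma)}{\|\operatorname{diag}(\mathbf X_1,\gamma)\|_F}.$$

We can write $\widetilde{\mathbf X}=a(\mathbf U+\mathbf Y)$ with $\langle\mathbf Y,\mathbf U\rangle_F=0$, $\gamma/2\le a\le\sqrt2\gamma$ and $\|\mathbf Y\|_F\le\rho/a\le\vartheta$.

The remaining measurements are $y_i=\operatorname{sgn}\langle\widetilde{\mathbf A}_i,\widetilde{\mathbf X}\rangle_F$ with independent standard Gaussian matrices $\widetilde{\mathbf A}_i$. They have the form (1) and are nonadaptive. The decoder keeps the index $i$ with probability

$$\exp\big(-(\vartheta^{-2}-1)\langle\widetilde{\mathbf A}_i,\mathbf U\rangle_F^2/2\big).$$

Overall, each index is kept independently with probability $\vartheta$. By Chernoff's bound, for $C_1$ large, at least $C_1nr/2$ indices are kept except with probability $e^{-nr}/2$.

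For a kept index, the component of $\widetilde{\mathbf A}_i$ along $\mathbf U$ is $\vartheta g_i$, where $g_i$ is standard Gaussian and independent of the orthogonal component. Replacing this component by a fresh standard Gaussian variable produces a standard Gaussian matrix $\mathbf A_i$, independent of $g_i$, with

$$y_i=\operatorname{sgn}(\langle\mathbf A_i,\mathbf Y\rangle_F+\vartheta g_i).$$

Lemma 8 now gives an estimate $\widehat{\mathbf Y}=\mathbf Y+\mathbf E$ with $\|\mathbf E\|_{(k)}\le C\vartheta\sqrt{k/r}\le1/4$. The total failure probability is at most $e^{-nk}\le\delta$.

Let $\mathbf X'$ be $\gamma$ times the upper left $n\times n$ block of $\mathbf U+\widehat{\mathbf Y}$, divided by its last diagonal entry. If $\mathbf E_0$ and $e_0$ are the corresponding parts of $\mathbf E$, then

$$\mathbf X'-\mathbf X=\frac{\gamma\mathbf E_0-e_0\mathbf X}{\gamma/a+e_0}.$$

The denominator is at least $1/\sqrt2-1/4$, so (15) holds. We conclude as in (16). □

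## 5 Counting the Measurements

Let $m^{\rm ad}$ be the least number of measurements of an $(\varepsilon,\delta)$-accurate scheme, and let $m^{\rm non}$ be the same quantity for nonadaptive schemes.

**Corollary 10.** Let both norms be the Schatten $p$-norm, $1\le p\le\infty$. With $\varepsilon_0>0$ and the implied constants depending only on $p$, for all $r\le n$, $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le1/4$,

$$m^{\rm ad}\asymp nr\,\ln\Big(\frac{1+\sqrt\kappa\;r^{-1/\max\{p,2\}}}{\varepsilon}\Big).\tag{18}$$

In particular, a uniform guarantee costs on the order of $nr\ln(1/\varepsilon)$ measurements if $p\le2$, and $nr\ln(r/\varepsilon)$ if $p>2$. For $p=\infty$, moreover,

$$c\,\frac{nr}\varepsilon\Big(1+\min\Big\{\sqrt\kappa,\ \frac{\sqrt r}{\ln(r/\varepsilon)}\Big\}\Big)\le m^{\rm non}\le C\,\frac{nr}\varepsilon\,(1+\sqrt\kappa).\tag{19}$$

*Proof.* The numerator in (18) is $\Gamma(\kappa)$, so the upper bounds follow from Theorems 6 and 9.

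For $\varepsilon_0$ small, Theorem 5 rules out $m=nr$, and hence every smaller $m$. Since $\beta_N/\beta_M=1$, it also shows that the minima in (10) and (11) are attained at their second terms.

We claim that $\Gamma(\kappa^-)\ge c_p\Gamma(\kappa)^{1/2}/\lambda$. This is clear if $\kappa^-=\kappa$. It is also clear if $p\le2$, because then $1\le\Gamma\le2$. In the remaining case,

$$\Gamma(\kappa^-)\ge\frac{r^{1/2-1/p}}{\lambda\ln(8r)}\qquad\text{and}\qquad\Gamma(\kappa)\le2r^{1/2-1/p},$$

which proves the claim. After adjusting $c_p$, (10) gives

$$(C_0+1)\lambda\ge\log_2\big(c_p\Gamma(\kappa)^{1/2}/\varepsilon\big)\ge\tfrac12\log_2\big(\Gamma(\kappa)/\varepsilon\big)$$

once $\varepsilon\le c_p^2$. This proves (18). Finally, the upper bound in (19) implies $\ln(8m^{\rm non}/n)\le C\ln(r/\varepsilon)$, so (11) gives the lower bound. □

**Remark.** Three comparisons put (18) in perspective.

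1. Arbitrary yes/no questions lose nothing in any unitarily invariant norm. Write $\mathbf X=\mathbf U\mathbf Y^*$ with $\mathbf U,\mathbf Y\in\mathbb R^{n\times r}$, $\|\mathbf U\|_{\rm op}\le1$ and $\|\mathbf Y\|_N\le1$. Volumetric $\varepsilon/2$-nets for the two factors encode $\mathbf X$ with $O(nr\ln(1/\varepsilon))$ bits.

2. Binary measurements lose nothing in the commutative analog. If $\Phi$ is a symmetric gauge function on $\mathbb R^d$ and $\Phi(\mathbf x)\le1$, then $\|\mathbf x\|_1\le d/\Phi(\mathbf 1)$. Stepping a threshold away from zero in increments of $1/\Phi(\mathbf 1)$ locates all coordinates with at most $3d$ comparisons and halves the error. Iterating, $3d\lceil\log_2(1/\varepsilon)\rceil$ measurements suffice.

3. The loss for $r=n$ is as large as possible. In any $d$-dimensional normed space, bisecting the coordinates in an Auerbach basis recovers every point of the unit ball to accuracy $\varepsilon$ with $d\lceil\log_2(d/\varepsilon)\rceil$ measurements. By (18), the spectral norm on $\mathbb R^{n\times n}$ requires this order.

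For matrices that are only approximately of low rank, the dependence on $\delta$ appears in the polynomial rate itself.

**Corollary 11.** Let $Cn\le m\le n^2$ and $\ln(1/\delta)\le m/\ln^2(8m/n)$. On the set $\{\|\mathbf X\|_*\le1\}$, the best spectral error achievable with $m$ adaptive binary measurements and failure probability $\delta$ has order

$$\frac{\sqrt{n\,(n+\ln(1/\delta))}}{m}.$$

*Proof.* For the lower bound, restrict to rank $r=\lfloor m/n\rfloor$ and apply (10). Here $\lambda\le2$, $\alpha_N=\beta_N=1$, $\alpha_M=r$, $\beta_M=\sqrt r$ and $\kappa^-\ge\ln(1/\delta)/(2n)$.

For the upper bound, Lemma 7 with $r=n$ reaches a Frobenius error $\rho\le C\sqrt{n/m}$ using $m/2$ measurements. Let $k=\lceil\ln(1/\delta)/n\rceil$. If Lemma 8 applies with the remaining measurements, it gives a spectral error at most $C\rho\sqrt{nk/m}$. Otherwise $nk\ge cm$, and $\rho$ already obeys this bound. □

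Two points are not settled here. We have not identified the constant in the exponent of the adaptive rate. We also do not know whether $\kappa^-$ can be replaced by $\kappa$ in Theorem 5. This has no effect on (18), but it accounts for the logarithmic gap in (19) when $\kappa$ is close to $r$.
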